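\documentclass[11pt]{amsart}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\cY}{\mathcal Y}
\newcommand{\rH}{\mathrm H}
\newcommand{\curl}{\operatorname{curl}}

\title[Sharp limits of operator learning for stochastic Navier--Stokes]
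{Sharp limits of operator learning for stochastic Navier--Stokes equations from finitely many noise measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we determine how long a stochastic Navier--Stokes flow can be recovered from few linear measurements of its noise. For additive Gaussian forcing of parabolic regularity $\beta_0\in(-2,0)$ on $\T^d$, Du, Feng, and Wang proved that polynomially many measurements in $\rho$ suffice, with failure probability $Ce^{-c\rho^2}$, up to a time of order $\rho^{-2}$. We extend this time to $\rho^{-2/(3+\beta_0)}$ and show that the exponent is optimal: for any smaller exponent, there is a forcing that requires $\exp(\rho^\kappa)$ measurements even for accuracy one. We then consider two-dimensional flows on a fixed interval, driven by the time derivative of an $H$-H\"older, spatially regular Gaussian process. The mean error from $N$ measurements decays algebraically if $H>1/2$. If $H\le1/2$, its worst-case order is $\exp(-(\log N)^{2H+o(1)})$, so for $H<1/2$ no method has an algebraic rate, although the solution has all moments. The examples use a resonantly forced travelling wave.
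\end{abstract}
\maketitle

\section{Introduction}

A neural operator for a stochastic partial differential equation receives the noise through finitely many linear measurements. Whatever these measurements miss is lost to every architecture. This paper determines the size of that loss for the equations
\begin{equation}\label{eq:nse}
\begin{cases}
\partial_tu+(u\cdot\nabla)u+\nabla p=\Delta u+\eta,&(t,x)\in(0,T]\times\T^d,\\
\nabla\cdot u=0,\qquad u(0)=u_0,
\end{cases}
\end{equation}
where $d\ge2$ and $\eta$ is a centered Gaussian distribution of parabolic H\"older--Besov regularity $\beta_0\in(-2,0)$. Errors are measured in $Y_\tau=C([0,\tau]\times\T^d;\R^d)$.

We start from a theorem of Du, Feng, and Wang \cite[Theorem~5.8]{DFW}. For $0<\delta<\beta_0+2$, they construct a branch--trunk network that reads $O((\rho/\varepsilon)^{(d+2)/\delta})$ Fourier coefficients of $\eta$ and has error at most $\varepsilon$ outside an event of probability $Ce^{-c\rho^2}$. The approximation holds up to a time of order $\rho^{-2}$, which shrinks as the confidence grows. For semilinear heat equations, the same paper obtains more: an algebraic sensing rate in every moment on a fixed interval. We ask how far the Navier--Stokes interval can be enlarged, and whether the stronger statement holds when $d=2$, where solutions are global.

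Put
\begin{equation}\label{eq:exponents}
H:=\frac{\beta_0+2}{2}\in(0,1),\qquad
\theta_*:=\frac{2}{3+\beta_0}=\frac2{1+2H}.
\end{equation}
Our first result is that $\theta_*$ is the exact exponent of the time interval. The polynomial measurement count remains valid up to time $c\rho^{-\theta_*}$ (Theorem~\ref{thm:local}). If $0\le\theta<\theta_*$ and $0<\kappa<(1-\theta/\theta_*)/H$, there is a forcing with a global solution $u$ such that, for all large $\rho$, every approximation $\widehat u$ built from $\exp(\rho^\kappa)$ linear measurements satisfies
\begin{equation}\label{eq:intro-lower}
\PP\big(\|u-\widehat u\|_{Y_\tau}>1\big)\ge e^{-\rho^2/\log\rho},\qquad \tau=T\rho^{-\theta}
\end{equation}
(Theorem~\ref{thm:lower}). The measurements may be adaptive, and the reconstruction is arbitrary.

Our second result concerns $d=2$, $u_0=0$, and $\eta=\partial_tW$, where $W$ is $H$-H\"older in time with values in $C^3(\T^2)$. The solution then has all moments. Let $e_q(N)$ be the smallest $q$th-moment error in $Y_T$ attainable with $N$ measurements. We prove that $e_q(N)$ decays algebraically if $H>1/2$. For $H\le1/2$, the worst case over these forcings is
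\begin{equation}\label{eq:intro-rate}
e_q(N)=\exp\big(-(\log N)^{2H+o(1)}\big),\qquad 1\le q<\infty,
\end{equation}
and it is attained by a single forcing that is smooth in space (Theorem~\ref{thm:global}). Algebraic sensing rates are thus lost as soon as $\beta_0<-1$, the regularity threshold of temporal white noise.

The main difficulty is to make the fluid sensitive enough at a small probabilistic cost. A flow of speed $U$ can amplify an unobserved perturbation by $e^{cU}$. Producing this flow by a steady force has probability about $e^{-CU^2}$, which is far too small for \eqref{eq:intro-rate}. We use a travelling wave of the Euler equations instead. After a correction, the force that sustains the wave has zero average in the direction of travel. An observer at rest sees it oscillate with frequency of order $U$, so its norm is only $U^{H+o(1)}$. The cost drops to $\exp(-U^{2H+o(1)})$, and amplification wins when $H<1/2$.

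A second difficulty is that the amplitude of the force is random. The resonance has to survive a perturbation of this amplitude, although the flow is strongly unstable. We separate these two requirements by symmetry. Within a symmetry class the wave is stable in Arnold's sense, and its only neutral direction is controlled by a normal form. Outside the class it inherits the long-wave instability of the Kolmogorov flow. We excite that instability by a quadratic form in exponentially many Gaussian variables, which linear measurements cannot predict.

\subsection{Related literature}

Algebraic approximation rates for neural operators and deterministic Navier--Stokes flows are proved in \cite{KLM,Schaeffer}. Non-algebraic lower bounds for general classes of Lipschitz operators appear in \cite{LS,AGM}. They count parameters or samples of the operator, whereas we fix one equation and count measurements of its input.

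For two-dimensional flows with additive, spatially regular, white-in-time noise, algebraic convergence rates of numerical schemes are known in mean square \cite{BM} and in probability \cite{BP}. Failure of algebraic rates was discovered for specially designed stochastic differential equations, first for the Euler scheme \cite{HHJ} and then for general methods \cite{JMY,Yaroslavtseva,MY}. We borrow from these works the idea of letting a rare large Gaussian variable amplify an unobserved small one. There the coefficients are chosen to do the amplification. Here the nonlinearity is prescribed and only the covariance of the additive noise is free. We know of no earlier result excluding algebraic rates for \eqref{eq:nse}. The non-integrability of pathwise bounds of the form $\exp(C\|W\|^{1/H})$ is familiar in rough path theory, where additional Cameron--Martin regularity overcomes it \cite{CLL}. Our example shows that the obstruction is real for \eqref{eq:nse}.

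On the deterministic side, we use Arnold's quadratic form \cite{Arnold}, the instability of the Kolmogorov flow \cite{MS,FSV}, and the bootstrap from linear to nonlinear instability of \cite{GS}. Producing a new direction by fast oscillation is the device of Agrachev and Sarychev \cite{AS}. Driving a vortex wave in step with its changing frequency is known in physics as autoresonance \cite{FS}. Steady states near the Kolmogorov flow are constructed in \cite{CEW}, and slow travelling waves near first Laplace eigenfunctions were recently constructed in \cite{Waves}. We also need a sign condition on Arnold's form, and therefore give a separate construction.

Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:wave} constructs the wave and its forcing, and Section~\ref{sec:amp} shows that it amplifies unobserved noise. Section~\ref{sec:results} proves the three theorems.

\section{Preliminaries}\label{sec:pre}

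\subsection{Gaussian forcing and measurements}

Let $\T^d=(\R/2\pi\Z)^d$. As in \cite{DFW}, $\cC^\beta$ is the parabolic H\"older--Besov space on $(\R/T\Z)\times\T^d$, with norm $\sup_j2^{j\beta}\|\Delta_jf\|_\infty$. The block $\Delta_j$ localizes to frequencies with $|n|^{1/2}+|k|\asymp2^j$. Let $X_0$ be the closure of the smooth vector fields in $\cC^{\beta_0}$. All velocities and forces in \eqref{eq:nse} are divergence-free with zero spatial mean. Other viscosities reduce to \eqref{eq:nse} by rescaling time and velocity.

\begin{definition}
An \emph{admissible forcing} is a centered Gaussian Borel random variable $\eta$ in $X_0$. A \emph{method with $N$ measurements} is a random field $\widehat u=\Gamma(\ell_1(\eta),\dots,\ell_N(\eta))$, where $\Gamma:\R^N\to Y_\tau$ is Borel and each $\ell_i\in X_0^*$ may depend measurably on the preceding outcomes.
\end{definition}

The quantity that will escape measurement is
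\[
Q(\xi):=M^{-1/2}\sum_{i=0}^{M-1}(-1)^i\xi_i^2,\qquad \xi\in\R^M,\quad M\in4\mathbb N.
\]

\begin{lemma}[An unpredictable statistic]\label{lem:blind}
Let $\xi$ be standard Gaussian in $\R^M$, and let $\widehat Q$ be a function of at most $M/4$ adaptive linear measurements of $\xi$. Then $\PP(|Q(\xi)-\widehat Q|\le r)\le Cr$ for $r>0$, with an absolute constant $C$.
\end{lemma}

\begin{proof}
Condition on the outcomes, and let $E$ be the common kernel of the functionals used. By induction on their number, $\xi$ is the sum of a known vector in $E^\perp$ and a standard Gaussian vector in $E$. The space $E$ contains a subspace $E'$ of dimension $M/4$ whose vectors are supported on even indices. Hence $\sqrt M\,Q(\xi)$ is $|\xi_{E'}|^2$ plus a function of the component of $\xi$ orthogonal to $E'$. The $\chi^2$ density with $M/4$ degrees of freedom is at most $CM^{-1/2}$ for $M\ge8$, the only case used below. Thus $Q(\xi)$ has a bounded conditional density.
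\end{proof}

Throughout, $M\ge8$. For a force $f$, write $|f|_k:=\sup_t\|f(t)\|_{C^k}$ and $W_f(t):=\int_0^tf$, and set
\[
[f]_{H,k}:=|f|_k^H\,|W_f|_k^{1-H}.
\]

\begin{lemma}[Oscillating forces]\label{lem:osc}
If $f$ is smooth with compact support in $(0,T)\times\T^d$, then
\[
\|f\|_{\cC^{2H-2}}\le C[f]_{H,0},\qquad
\|W_f(t)-W_f(t')\|_{C^k}\le2[f]_{H,k}|t-t'|^H.
\]
\end{lemma}

\begin{proof}
Integration by parts in time gives $\|\Delta_jf\|_\infty\le C\min\{|f|_0,4^j|W_f|_0\}$. The boundary term obeys the same bound, since the kernel of $\Delta_j$ has spatial $L^1$ norm $O(4^j)$ at each time. Likewise, the increment of $W_f$ is at most $\min\{|t-t'||f|_k,2|W_f|_k\}$. In both cases use $\min\{a,b\}\le a^Hb^{1-H}$.
\end{proof}

\subsection{Mild solutions}

Let $K\zeta$ solve the heat equation with source $\zeta$ and zero initial value. By the Schauder estimate \cite[Lemma~2.4]{DFW}, $K$ gains two parabolic derivatives on $\cC^\beta$ for $-2<\beta<0$. Parabolic regularity $2H$ implies $H$-H\"older continuity in time, so for every $H\in(0,1)$,
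\begin{equation}\label{eq:schauder}
\|K\zeta\|_{Y_\tau}\le C\tau^H\|\zeta\|_{\cC^{2H-2}},\qquad 0<\tau\le T.
\end{equation}
With $P$ the Leray projector, a solution of \eqref{eq:nse} with force $\zeta$ is a field $u\in Y_\tau$ such that
\[
u=u^{\rm lin}-\mathcal N(u,u),\quad u^{\rm lin}:=e^{t\Delta}u_0+K\zeta,\quad
\mathcal N(u,v):=\int_0^te^{(t-r)\Delta}P\nabla\cdot(u\otimes v)\,dr.
\]

\begin{lemma}[Local theory in the uniform norm]\label{lem:local}
Solutions are unique. There is $c_0>0$ such that a solution exists in $Y_\tau$ whenever $\sqrt\tau\,\|u^{\rm lin}\|_{Y_\tau}\le c_0$. On this ball, the map $u^{\rm lin}\mapsto u$ is $2$-Lipschitz in $Y_\tau$.
\end{lemma}

\begin{proof}
Summation over spatial dyadic blocks bounds the norm of $e^{t\Delta}P\nabla\cdot$ on $L^\infty$ by $C\sum_j2^je^{-ct4^j}\le Ct^{-1/2}$. Hence $\|\mathcal N(u,v)\|_{Y_\tau}\le C\sqrt\tau\|u\|_{Y_\tau}\|v\|_{Y_\tau}$. The contraction principle gives existence and the Lipschitz bound. The singular Gronwall inequality gives uniqueness.
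\end{proof}

\subsection{Two-dimensional flows}

On a two-dimensional torus with coordinates $(x,y)$, let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$, and let $\rH^k$ be the Sobolev spaces. For mean-zero vorticities, put
\[
\cV\omega:=(-\partial_y,\partial_x)\Delta^{-1}\omega,\qquad
\cB(\omega,\omega'):=\cV\omega\cdot\nabla\omega'=\{\Delta^{-1}\omega,\omega'\},
\]
where $\{f,g\}:=f_xg_y-f_yg_x$. Solutions with smooth force are global, and they satisfy polynomial smoothing bounds; see \cite[Chapter~2]{KS}. Precisely, if $v$ has force $f$ on $[1,7]$ and $1+\|v(1)\|+|f|_{k+2}\le A$, then
\begin{equation}\label{eq:smoothing}
\|v(t)\|_{C^k}\le C_kA^{p_k},\qquad 2\le t\le7.
\end{equation}
Indeed, the energy and enstrophy inequalities give $\|\omega(t)\|\le CA$ for $t\ge3/2$. The bound $\|v\omega\|_{\rH^l}\le C\|\omega\|\|\omega\|_{\rH^{l+1/2}}$ then gives $\frac d{dt}\|\omega\|_{\rH^l}^2+\|\omega\|_{\rH^{l+1}}^2\le CA^{p}$ for $l=k+1$. Since $\|\omega\|_{\rH^{l+1}}\ge\|\omega\|_{\rH^l}^{1+1/l}\|\omega\|^{-1/l}$, estimate \eqref{eq:smoothing} follows.

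\section{A resonantly forced travelling wave}\label{sec:wave}

Call a function \emph{symmetric} if it is $2\pi$-periodic in both variables and
\[
f(x+\pi,-y)=-f(x,y).
\]
Let $\cY$ be the space of symmetric $L^2$ functions; they have mean zero. Symmetry is preserved by $\partial_x$, $\Delta^{\pm1}$, the bracket, translations in $x$, and the dilations $f\mapsto f(n\,\cdot)$ with $n$ odd. A vector field is called symmetric if its curl is. By uniqueness, symmetric data and forces produce symmetric solutions.

\subsection{The wave}

\begin{lemma}[An Arnold-stable travelling wave]\label{lem:wave}
Let $s>0$ be small, and let $\sigma>0$ be small depending on $s$. There are a smooth symmetric function $\psi$, even in $x$, and a smooth periodic function $m>0$ with the following properties.
\begin{enumerate}
\item $\psi=\sin y+s\cos x+O_s(\sigma)$ in $C^4$.
\item The functions $\Psi:=\psi+\sigma y$ and $\Omega:=\Delta\psi$ satisfy $\nabla\Omega=-m\nabla\Psi$ and $\{\Omega,m\}=0$.
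\item The operator $\cA:=m^{-1}+\Delta^{-1}$ acts on $\cY$, preserves parity in $x$, and annihilates $\Omega_x$. Moreover, $\langle\cA\chi,\chi\rangle\ge c\|\chi\|^2$ for all $\chi\in\cY$ orthogonal to $\Omega_x$.
\end{enumerate}
\end{lemma}

By (2), $\{\Psi,\Omega\}=0$. Thus $\Omega(x-\sigma t,y)$ solves the Euler equations.

\begin{proof}
\textbf{Step 1: the profile.}
Let $s<1/4$, $\psi_0:=\sin y+s\cos x$, and $\Sigma:=\{|y|\le\pi/2\}\subset\T^2$. For an odd function $G$ with $G'\in C_c^\infty(-1/4,1/4)$, put $I[\varphi]:=\int_\Sigma G'(\psi_0)\varphi$. We claim that $G$ can be chosen so that
\begin{equation}\label{eq:moments}
\int G'=2\pi,\qquad I[\sin^2x]=I[\sin y\cos x]=0,\qquad I[\cos^2x]=I[\sin^2y]=1.
\end{equation}
The four arguments of $I$ span the same space as $1$, $\psi_0^2$, $\psi_0\cos x$, and $\cos2x$. With $p(r):=(1-r^2)^{-1/2}$, the substitution $r=\psi_0$ gives
\[
I[\varphi]=\int G'(r)\int_0^{2\pi}\varphi\,p(r-s\cos x)\,dx\,dr.
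\]
For the latter four functions, the inner integrals are even in $r$. By Taylor expansion in $s$, they equal
\[
2\pi p+O(s),\quad 2\pi r^2p+O(s),\quad -\pi s\big(rp'+O(s)\big),\quad \tfrac\pi4s^2\big(p''+O(s)\big).
\]
The functions $1,p,r^2p,rp',p''$ span the five powers $(1-r^2)^a$ with $a=0,\pm\frac12,-\frac32,-\frac52$. For small $s$, the five functionals of $G'$ in \eqref{eq:moments} are therefore linearly independent, which proves the claim. Note that \eqref{eq:moments} also gives $I[\cos^2y]=0$.

\medskip\noindent\textbf{Step 2: the equation.}
For $\psi$ near $\psi_0$ and small $\sigma$, define
\[
F(\psi,\sigma):=
\begin{cases}G(\psi+\sigma y)-y,&|y|\le\pi/2,\\ \pi-y,&\pi/2\le y\le3\pi/2.\end{cases}
\]
Since $G(\psi+\sigma y)=\pm\pi$ near $y=\pm\pi/2$, the two pieces fit together smoothly and periodically. If $\psi$ is symmetric and even in $x$, so is $F$. We solve
\begin{equation}\label{eq:profile}
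(\Delta+1)\psi=\sigma F(\psi,\sigma)
\end{equation}
in this class. The kernel of $\Delta+1$ there is spanned by $\sin y$ and $\cos x$; let $\Pi_1$ be the orthogonal projection onto it. Every zero of the smooth map
\[
(\psi,\sigma)\longmapsto(\Delta+1)\psi-\sigma(1-\Pi_1)F+\Pi_1F,\qquad \rH^6\times\R\to\rH^4,
\]
solves \eqref{eq:profile}. The point $(\psi_0,0)$ is a zero, because integration by parts gives
\[
\langle F(\psi_0,0),\sin y\rangle=I[\cos^2y]=0,\qquad
\langle F(\psi_0,0),\cos x\rangle=sI[\sin^2x]=0.
\]
The derivative in $\psi$ at this point is $\varphi\mapsto(\Delta+1)\varphi+\Pi_1(\one_\Sigma G'(\psi_0)\varphi)$. It is invertible, since $I[\varphi^2]$ is positive definite on the kernel by \eqref{eq:moments}. The implicit function theorem and elliptic regularity give a smooth solution satisfying (1). By \eqref{eq:profile}, $\Omega=-\Psi+\sigma G(\Psi)$ on $\Sigma$, and $\Omega=-\Psi+\sigma\pi$ for $\pi/2\le y\le3\pi/2$. Hence (2) holds with $m:=1-\sigma\one_\Sigma G'(\Psi)$.

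\medskip\noindent\textbf{Step 3: positivity.}
The function $m$ is even in $x$ and invariant under $(x,y)\mapsto(x+\pi,-y)$. On $\cY$, the operator $-\Delta-1$ has kernel spanned by $\sin y,\cos x,\sin x$, and its other eigenvalues are at least one. Its perturbation
\[
-\Delta-m=-\Delta-1+\sigma\one_\Sigma G'(\Psi)
\]
thus has three small eigenvalues. The two with eigenfunctions even in $x$ are positive, by first-order perturbation theory and the positivity of $I[\varphi^2]$. The third is zero, since $(-\Delta-m)\psi_x=0$ by (2). Hence $-\Delta\ge m>0$ on $\cY$, and taking inverses gives $\cA\ge0$. As $\cA=m^{-1}(\Delta+m)\Delta^{-1}$, its kernel is spanned by $\Omega_x$. Finally, $\cA$ is a compact perturbation of $m^{-1}$, so it is coercive on the orthogonal complement of its kernel.
\end{proof}

\subsection{Two linear equations}

The Euler nonlinearity, linearized at the wave in the co-moving frame, is
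\begin{equation}\label{eq:M}
\cM\zeta:=\{\Psi,\zeta\}+\{\Delta^{-1}\zeta,\Omega\}=-\{\Omega,\cA\zeta\},
\end{equation}
where the second equality uses Lemma~\ref{lem:wave}(2). In particular, $\cM\Omega_x=0$ and $\langle\cM\zeta,\cA\zeta\rangle=0$.

\begin{lemma}[Correctors]\label{lem:correctors}
If $\sigma$ is small enough, the following hold for every smooth symmetric $F$.
\begin{enumerate}
\item There is a smooth symmetric $\Xi$, odd in $x$, such that $F+\cM\Xi$ has zero $x$-average.
\item If $F$ is odd in $x$, there is a smooth symmetric $\Theta$, even in $x$, with $\cM\Theta=F$.
\end{enumerate}
\end{lemma}

\begin{proof}
The involution $f\mapsto-f(x+\pi,-y)$ commutes with $\cM$, with $\{\Omega,\cdot\}$, with averaging in $x$, and with reflection in $x$. We may therefore symmetrize the solutions found below.

(1) Let $b(y)\cos x$ be the first harmonic of $\psi$ in $x$. Then $b=s+O_s(\sigma)>0$. Take $\Xi=\Delta(\chi(y)\sin x)$. Since $\{f,g\}=\partial_y(f_xg)-\partial_x(f_yg)$, the $x$-average of $\cM\Xi$ is
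\[
\tfrac12(\chi b''-b\chi'')'=-\tfrac12\big(b^2(\chi/b)'\big)''.
\]
The $x$-average of $F$ has a periodic second primitive $F_2$. Choose its additive constant so that $\int F_2/b^2=0$, and solve $(\chi/b)'=2F_2/b^2$.

(2) A smooth periodic function even in $x$ is a smooth function of $w=\cos x\in[-1,1]$ and $y$. An odd one is $\sin x$ times such a function. We have $\Omega=-\sin y-sw+O_s(\sigma)$ and $\Omega_w=-s+O_s(\sigma)\ne0$. Hence $(r,y):=(\Omega,y)$ are coordinates that map $[-1,1]\times\T$ onto a closed band contained in $\{|r+\sin y|\le1/2\}$. In these coordinates, for $\chi$ even in $x$,
\[
-\{\Omega,\chi\}=\sin x\;\Omega_w\,\partial_y\chi.
\]
The equation $-\{\Omega,\chi\}=F$ becomes $\partial_y\chi=F_1$, with $F_1$ smooth on the band. Extend $F_1$ smoothly to $\R\times\T$. Let $\varsigma\ge0$ be smooth with zero set $[-1/2,1/2]$. Then $\varsigma(r+\sin y)$ vanishes on the band and has positive $y$-integral for every $r$. Subtracting an $r$-dependent multiple of it, we may assume that $F_1$ has zero $y$-integral. Integration gives a smooth $\chi$, which we symmetrize. By Lemma~\ref{lem:wave}(3) and elliptic regularity, $\cA\Theta=\chi$ has a smooth symmetric solution even in $x$. Now use \eqref{eq:M}.
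\end{proof}

\subsection{The resonant force}

The wave will be fixed in Section~\ref{sec:amp}. Constants may depend on it, but not on the large parameter $U$. Choose $\Xi_1,\Xi_2$ by Lemma~\ref{lem:correctors}(1) so that
\[
\Omega+\cM\Xi_1=\partial_xG_1,\qquad -\Delta\Omega+\cM\Xi_2=\partial_xG_2
\]
for some smooth mean-zero $G_1,G_2$. Let $\vartheta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $1\le t\le7$, set
\[
a:=\vartheta(t-2)U^{\vartheta(t-3)},\qquad
\Xi:=\vartheta'(t-3)(\log U)\,\Xi_1+\vartheta(t-2)\,\Xi_2,\qquad
\omega^*:=a\Omega+\Xi.
\]
Thus $\omega^*$ vanishes on $[1,2]$, is independent of $U$ on $[1,3]$, and equals $U\Omega+\Xi_2$ on $[4,7]$. The \emph{moving frame} has coordinates $(x-x_U(t),y)$, where $x_U(t):=\sigma\int_1^ta$. In it, the vorticity equation with source $g$ reads
\begin{equation}\label{eq:moving}
\partial_t\omega-\sigma a\,\omega_x+\cB(\omega,\omega)-\Delta\omega=g.
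\end{equation}
Let $g_U$ be the left-hand side evaluated at $\omega^*$. In the original frame, define
\[
f_U(t,x,y):=\vartheta(7-t)\,(\cV g_U)(t,x-x_U(t),y).
\]
Extended by zero, this force is smooth, symmetric, and supported in $2\le t\le7$. It produces $\omega^*$ on $[1,6]$.

\begin{lemma}[Cost of the force]\label{lem:cost}
For all $k\ge0$ and $H\in(0,1)$, we have $|f_U|_k\le C_kU\log U$ and $[f_U]_{H,k}\le C_kU^H\log^2U$.
\end{lemma}

\begin{proof}
Only $t\ge3$ matters. There $\Xi=(\dot a/a)\Xi_1+\Xi_2$. Since $\{\Psi,\Omega\}=0$,
\[
g_U=a\,\partial_xG_*+\big(\partial_t\Xi+\cB(\Xi,\Xi)-\Delta\Xi\big),\qquad G_*:=(\dot a/a)G_1+G_2.
\]
In every spatial $C^k$ norm, the term in parentheses is $O(\log^2U)$, and $G_*$ and $\partial_tG_*$ are $O(\log U)$. This gives the first bound. Moreover,
\[
\sigma a\,(\partial_xG_*)(t,x-x_U,y)=(\partial_tG_*)(t,x-x_U,y)-\frac d{dt}\big[G_*(t,x-x_U,y)\big].
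\]
Integration by parts in time yields $|W_{f_U}|_k\le C_k\log^2U$, and the second bound follows.
\end{proof}

\subsection{Stability in the symmetry class}

Set $\epsilon_U:=\exp(-\log^4U)$. A direct Gronwall estimate around $\omega^*$ would lose a factor $e^{CU}$. For symmetric perturbations the loss is far smaller.

\begin{proposition}[Persistence of the resonance]\label{prop:stable}
Let $U$ be large, and let $v$ be a solution with force $\gamma f_U$. Suppose that $v(1)$ is symmetric and $\|v(1)\|+|\gamma-1|\le2\epsilon_U$. Then its vorticity $\omega$ in the moving frame satisfies $\|\omega(t)-\omega^*(t)\|\le\epsilon_U^{1/2}$ for $2\le t\le6$.
\end{proposition}

\begin{proof}
Put $\zeta:=\omega-\omega^*$ and $L:=\log U$. The energy and enstrophy inequalities on $[1,2]$ give $\|\zeta(2)\|\le\|v(1)\|$. Gronwall's inequality then gives $\|\zeta\|\le C\epsilon_U$ on $[2,3]$. On $[3,6]$ we have $1\le a\le U$ and
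\begin{equation}\label{eq:zeta}
(\partial_t+a\cM+\cR)\zeta=F:=(\gamma-1)g_U-\cB(\zeta,\zeta),
\end{equation}
where $\cR\zeta:=\cB(\Xi,\zeta)+\cB(\zeta,\Xi)-\Delta\zeta$.

\medskip\noindent\textbf{Step 1: the neutral direction.}
Both $\Xi$ and $\Omega_x$ are odd in $x$, hence so is $\cR\Omega_x$. This function depends affinely on $\dot a/a$. Applying Lemma~\ref{lem:correctors}(2) to its two coefficients gives $\Theta(t)$, even in $x$, with $\cM\Theta=-\cR\Omega_x$ and $|\Theta|_k+|\partial_t\Theta|_k\le C_kL$. The function $\mathbf e:=a\Omega_x+\Theta$ then satisfies
\[
(\partial_t+a\cM+\cR)\mathbf e=(\dot a/a)\mathbf e+r,\qquad
r:=\partial_t\Theta+\cR\Theta-(\dot a/a)\Theta,\qquad \|r\|\le CL^2.
\]
Since $\Theta\perp\Omega_x$, we can write $\zeta=\alpha(t)\mathbf e+\chi$ with $\chi\perp\Omega_x$. With $p:=\dot\alpha+(\dot a/a)\alpha$, equation \eqref{eq:zeta} becomes
\begin{equation}\label{eq:modulated}
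p\,\mathbf e+\alpha r+(\partial_t+a\cM+\cR)\chi=F.
\end{equation}

\medskip\noindent\textbf{Step 2: the energy.}
Let $\cE:=\alpha^2+\langle\cA\chi,\chi\rangle\asymp\alpha^2+\|\chi\|^2$. Pair \eqref{eq:modulated} with $\Omega_x$, move all spatial derivatives onto $\Omega_x$, and divide by $a$. This gives
\[
|p|+|\dot\alpha|\le CL^2\cE^{1/2}+C\|F\|_{\rH^{-1}}.
\]
Next pair \eqref{eq:modulated} with $\cA\chi$. Both terms carrying the factor $a$ vanish, since $\cA\Omega_x=0$ and $\langle\cM\chi,\cA\chi\rangle=0$. What remains is
\[
\tfrac12\tfrac d{dt}\langle\cA\chi,\chi\rangle+\langle\cR\chi,\cA\chi\rangle=\langle F-p\Theta-\alpha r,\cA\chi\rangle.
\]
As $m>0$, integration by parts gives $\langle\cR\chi,\cA\chi\rangle\ge c\|\nabla\chi\|^2-CL^2\|\chi\|^2$. Consequently,
\[
\dot\cE+c\|\nabla\chi\|^2\le CL^3\cE+C\|F\|_{\rH^{-1}}^2.
\]
Furthermore,
\[
\|F\|_{\rH^{-1}}\le CU^2\epsilon_U+\|\zeta\,\cV\zeta\|
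\le CU^2\epsilon_U+C\|\zeta\|\big(U|\alpha|+\|\nabla\chi\|\big).
\]
As long as $\|\zeta\|\le1/U$, we therefore have $\dot\cE\le CL^3\cE+CU^4\epsilon_U^2$. Hence $\|\zeta\|\le CU\cE^{1/2}\le e^{CL^3}\epsilon_U\le\epsilon_U^{1/2}$. Since $\epsilon_U^{1/2}<1/U$, this bound holds up to $t=6$ by continuity.
\end{proof}

\section{Amplification of unobserved noise}\label{sec:amp}

We now work with mean-zero vorticities on the larger torus $(\R/4\pi\Z)^2$.

\subsection{Instability near the Kolmogorov flow}

Let $v_K:=(-\cos y,0)$ and $\omega_K:=-\sin y$. We use the classical fact that
\[
\cL_Kz:=-v_K\cdot\nabla z-\cV z\cdot\nabla\omega_K
\]
has an eigenvalue with positive real part on this torus \cite{MS,FSV}. After scaling, this is the linear instability of the Euler flow $(\sin2y,0)$ on $\T^2$. Consider nearby equations
\begin{equation}\label{eq:linear}
\partial_tz+v\cdot\nabla z+\cV z\cdot\nabla\varpi=\nu\Delta z,
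\end{equation}
with $\nu\ge0$ and smooth time-dependent coefficients such that $\nabla\cdot v=0$ and
\begin{equation}\label{eq:close}
|v-v_K|_1+|\varpi-\omega_K|_2+\nu\le\epsilon_0.
\end{equation}
The drift $v$ need not have zero mean. A \emph{plane wave} is a function $\cos(p\cdot(x,y)+\phi)$ with $p\in\frac12\Z^2\setminus\{0\}$. Every plane wave $E$ satisfies $\cB(E,E)=0$.

\begin{lemma}[Uniform growth]\label{lem:cone}
There are $T_0,\epsilon_0,c>0$, $\mu>1$, and plane waves $E_1,E_2$ with $b:=\cB(E_1,E_2)+\cB(E_2,E_1)\ne0$ such that the following holds. Let $\Phi_0,\Phi_1,\dots$ be time-$T_0$ solution operators of equations \eqref{eq:linear} satisfying \eqref{eq:close}. Let $z_0$ be a multiple of $b$, and let $z_{n+1}=\Phi_nz_n$. Then, for $0\le k\le n$,
\[
\|\Phi_n\|\le\mu^{1.05},\qquad \|z_n\|\ge c\mu^{n-k}\|z_k\|,\qquad \|\cV z_n\|\ge c\|z_n\|.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: comparison of the solution operators.}
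We claim that for any $T_0$, if $\epsilon_0$ is small enough, then every such operator $\Phi$ satisfies
\begin{equation}\label{eq:three}
\|\Phi-e^{T_0\cL_K}\|\le3.
\end{equation}
In this step, constants depend on $T_0$. Let $z$ and $z_K$ be the perturbed and unperturbed solutions with the same initial value of norm one. Both are bounded in $L^2$. Their difference $w$ solves
\[
\partial_tw+v\cdot\nabla w+\cV w\cdot\nabla\varpi
=\nu\Delta z-(v-v_K)\cdot\nabla z_K-\cV z_K\cdot\nabla(\varpi-\omega_K).
\]
Pair with $-\Delta^{-1}w$ and use $|\langle v\cdot\nabla w,\Delta^{-1}w\rangle|\le C|v|_1\|\cV w\|^2$. This gives $\frac d{dt}\|\cV w\|^2\le C\|\cV w\|^2+C\epsilon_0$, so $\|\cV w\|\le C\sqrt{\epsilon_0}$.

Write $z=z'+r$, where $z'$ solves \eqref{eq:linear} without the term $\cV z\cdot\nabla\varpi$ and has the same initial value as $z$. Similarly, write $z_K=z_K'+r_K$. Then $\|z'\|,\|z_K'\|\le1$. The sources of $r$ and $r_K$ are bounded in $\rH^1$, and so are $r$ and $r_K$. Moreover,
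\[
(\partial_t+v\cdot\nabla)(r-r_K)=\nu\Delta r-(v-v_K)\cdot\nabla r_K-\cV w\cdot\nabla\varpi-\cV z_K\cdot\nabla(\varpi-\omega_K).
\]
Pairing with $r-r_K$ gives $\|r-r_K\|\le C\sqrt{\epsilon_0}\le1$. This proves \eqref{eq:three}.

\medskip\noindent\textbf{Step 2: an invariant cone.}
The operator $\cL_K$ is a compact perturbation of a skew-adjoint operator, so its group has essential growth bound zero. By \cite[Chapters~IV.2 and~V.3]{EN}, its growth bound $\Lambda>0$ is the real part of finitely many eigenvalues. The associated spectral projection $\Pi$ has finite rank, and the growth bound $\Lambda'$ on $\ker\Pi$ is smaller than $\Lambda$.

For plane waves with frequencies $p,p'$, the function $b$ is the product of the two corresponding sines, multiplied by $(p^\perp\cdot p')(|p'|^{-2}-|p|^{-2})$. Take $p=k+k^\perp$ and $p'=-k^\perp$, and vary the phases. The span of the resulting functions $b$ contains every plane wave of frequency $k$. This span is dense as $k$ varies, so we can fix $E_1,E_2$ with $\Pi b\ne0$. Choose $D\ge2$ such that $b$ lies in the cone $\{\|z\|\le D\|\Pi z\|\}$.

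Fix $\Lambda_1$ with $\max\{\Lambda',0.98\Lambda\}<\Lambda_1<\Lambda$, and put $\mu:=e^{\Lambda_1T_0}$. If $T_0$ is large, \eqref{eq:three} gives $\|\Phi\|\le\mu^{1.05}$ and
\[
\|\Pi\Phi z\|\ge\mu\|\Pi z\|\ge\|(1-\Pi)\Phi z\|\qquad\text{for $z$ in the cone.}
\]
The cone is thus invariant, and the second assertion follows. Since $\Pi$ has finite rank, $\|\Pi z\|\le(2D)^{-1}\|z\|+C\|\cV z\|$ for all $z$. This gives the third assertion.
\end{proof}

We now fix $s$, and then $\sigma$, so small that Section~\ref{sec:wave} applies and
\begin{equation}\label{eq:fixwave}
\|(-\Psi_y,\Psi_x)-v_K\|_{C^1}+\|\Omega-\omega_K\|_{C^2}\le\epsilon_0/2.
\end{equation}

\subsection{The symmetry-breaking force}

Set
\[
c_1:=\frac{\log\mu}{50T_0},\qquad M=M_U:=4\lceil e^{c_1U}\rceil,\qquad h:=M^{-10}.
\]
Fix $\phi\in C_c^\infty(0,1)$ with $\int(\phi'')^2=1$. For $\xi\in\R^M$, define
\[
S(t):=h^{7/2}\sum_{i=0}^{M-1}\xi_i\,\phi\Big(\frac{t-4}h-i\Big)\big(E_1-(-1)^iE_2\big),
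\]
and let $f_U^\xi(t,x,y):=(\cV\partial_t^3S)(t,x-x_U(t),y)$. This force is smooth, linear in $\xi$, and supported in $4\le t\le4+Mh$. It satisfies
\begin{equation}\label{eq:seedsize}
|f_U^\xi|_k\le C_kM^{-5}|\xi|_\infty.
\end{equation}

\begin{proposition}[Amplification]\label{prop:amp}
Let $U$ be large, and let $v_1=v_1^{\rm s}+v_1'$ with $v_1^{\rm s}$ symmetric. Suppose that
\[
\|v_1^{\rm s}\|\le\epsilon_U,\qquad |\gamma-1|\le\epsilon_U,\qquad \|v_1'\|\le U^{-U}.
\]
Let $v^\xi$ be the solution with force $\gamma f_U+f_U^\xi$ and $v^\xi(1)=v_1$. There are a time $t_*\le6$ and a field $w_*$ with $\|w_*\|\ge cU^{1/8}$, both independent of $\xi$, such that
\[
\|v^\xi(t_*)-v^0(t_*)-Q(\xi)w_*\|\le C
\qquad\text{if }|\xi|_\infty\le U\text{ and }|Q(\xi)|\le3.
\]
\end{proposition}

\begin{proof}
\textbf{Step 1: the background flow.}
We work in the moving frame. Let $v^*:=\cV\omega^*$, and let $v^{\rm s}$ be the solution with force $\gamma f_U$ and initial value $v_1^{\rm s}$. Proposition~\ref{prop:stable} applies to $v^{\rm s}$. The energy estimate and Ladyzhenskaya's inequality give
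\[
\tfrac d{dt}\|v^0-v^{\rm s}\|^2\le C\big(\|\nabla v^*\|_\infty+\|\nabla(v^{\rm s}-v^*)\|^2\big)\|v^0-v^{\rm s}\|^2.
\]
Hence $\|v^0-v^{\rm s}\|\le e^{CU}U^{-U}$, and $\|v^0-v^*\|\le C\epsilon_U^{1/2}$ on $[2,6]$. This is smaller than every power of $1/U$. By interpolation with \eqref{eq:smoothing}, the vorticity $\bar\omega$ of $v^0$ satisfies
\begin{equation}\label{eq:background}
\|\bar\omega(t)-U\Omega\|_{C^k}\le C_k,\qquad 4\le t\le6.
\end{equation}
By \eqref{eq:moving}, each space--time derivative of $\bar\omega$ is bounded on $[4,6]$ by a power of $U$. Let primes denote time derivatives. The function $\zeta:=\curl(v^\xi-v^0)$ vanishes at $t=4$ and solves
\begin{equation}\label{eq:seeded}
\begin{gathered}
\zeta'=\cL\zeta-\cB(\zeta,\zeta)+S''',\\
\cL\zeta:=\Delta\zeta+\sigma U\zeta_x-\cB(\bar\omega,\zeta)-\cB(\zeta,\bar\omega).
\end{gathered}
\end{equation}

\medskip\noindent\textbf{Step 2: the net effect of $S$ is quadratic.}
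Let $t_0:=4+Mh$ and $\cL_2:=\cL^2-\cL'$. On $[4,t_0]$, define
\[
\widetilde\zeta:=S''+\cL S'+\cL_2S-\int_4^t\cB(S'',S'')\,dr.
\]
Up to powers of $U$, the four terms have sizes $h^{3/2}$, $h^{5/2}$, $h^{7/2}$, and $Mh^4\le h^{7/2}$ in every spatial $C^k$ norm. A direct computation gives
\[
(\partial_t-\cL)(S''+\cL S'+\cL_2S)=S'''+(\cL_2'-\cL\cL_2)S.
\]
Also $\cB(\widetilde\zeta,\widetilde\zeta)-\cB(S'',S'')=O(U^Ch^4)$. Thus $\widetilde\zeta$ solves \eqref{eq:seeded} up to an error $O(U^Ch^{7/2})$. The $L^2$ estimate for $\zeta-\widetilde\zeta$ has growth rate $CU$, and the interval has length $Mh$. It follows that
\[
\|\zeta(t_0)-\widetilde\zeta(t_0)\|\le U^CMh^{9/2}=U^CM^{-44}.
\]
At $t_0$, only the integral term of $\widetilde\zeta$ remains. The summands of $S$ have disjoint time supports, and $\cB(E,E)=-(-1)^ib$ for $E=E_1-(-1)^iE_2$. Hence $\widetilde\zeta(t_0)=\delta_UQ(\xi)b$, where $\delta_U:=h^4\sqrt M=M^{-39.5}$. Since $39.5\cdot1.1<44$, we obtain
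\begin{equation}\label{eq:seed}
\|\zeta(t_0)-\delta_UQ(\xi)b\|\le\delta_U^{1.1}.
\end{equation}

\medskip\noindent\textbf{Step 3: growth.}
Let $t_n:=t_0+nT_0/U$ for $0\le n\le U/T_0$, and let $\Phi_n$ be the solution operator of $z'=\cL z$ from $t_n$ to $t_{n+1}$. In the time variable $Ut$, this equation has the form \eqref{eq:linear} with $\nu=1/U$. It satisfies \eqref{eq:close} by \eqref{eq:fixwave} and \eqref{eq:background}. Apply Lemma~\ref{lem:cone} with $z_0:=\delta_Ub$. By the choice of $c_1$, there is a first index $n_*\le U/T_0$ with $\|z_{n_*}\|\ge U^{1/8}$. Then $\|z_n\|\le CU^{1/8}$ for $n\le n_*$.

Put $\zeta_n:=\zeta(t_n)$. On $[t_n,t_{n+1}]$, the $L^2$ estimate gives $\sup\|\zeta\|^2+\int\|\nabla\zeta\|^2\le C\|\zeta_n\|^2$. The same estimate for the difference between $\zeta$ and the linear solution gives
\[
\|\zeta_{n+1}-\Phi_n\zeta_n\|^2\le C\int_{t_n}^{t_{n+1}}\|\zeta\,\cV\zeta\|^2
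\le C\int_{t_n}^{t_{n+1}}\|\zeta\|^3\|\nabla\zeta\|\le CU^{-1/2}\|\zeta_n\|^4.
\]
Let $n\le n_*$, and assume inductively that $\|\zeta_k\|\le4\|z_k\|$ for $k<n$. Lemma~\ref{lem:cone} gives $\mu^n\delta_U\le C\|z_n\|$ and $\|z_k\|\le C\mu^{k-n}\|z_n\|$. Together with \eqref{eq:seed}, this yields
\begin{align*}
\|\zeta_n-Q(\xi)z_n\|
&\le\mu^{1.05n}\delta_U^{1.1}+CU^{-1/4}\sum_{k<n}\mu^{1.05(n-k)}\|z_k\|^2\\
&\le C\delta_U^{0.05}\|z_n\|^{1.05}+CU^{-1/4}\|z_n\|^2
\le CU^{-1/8}\|z_n\|.
\end{align*}
Since $|Q(\xi)|\le3$, the induction closes. Take $t_*:=t_{n_*}$, and let $w_*$ be $\cV z_{n_*}$ translated back to the original frame.
\end{proof}

\section{Approximation results}\label{sec:results}

Recall $H$ and $\theta_*$ from \eqref{eq:exponents}.

\subsection{Local approximation on a longer interval}

\begin{theorem}\label{thm:local}
Let $d\ge2$, $0<\bar s<1$, $M_0>0$, and $0<\delta<\beta_0+2$. There are $c,C>0$ with the following property. For $\rho\ge1$, $\varepsilon\in(0,1)$, and $\tau=c\rho^{-\theta_*}$, equation \eqref{eq:nse} has a solution in $Y_\tau$ whenever $\|u_0\|_{C^{\bar s}}\le M_0$ and $\|\eta\|_{X_0}\le\rho$. One ReLU branch--trunk network approximates all these solutions within $\varepsilon$ in $Y_\tau$. It uses at most $C(\rho/\varepsilon)^{(d+2)/\delta}$ Fourier coefficients of $\eta$ and $C\varepsilon^{-d/\bar s}$ Fourier coefficients of $u_0$.
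\end{theorem}

For an admissible forcing, $\PP(\|\eta\|_{X_0}>\rho)\le Ce^{-c\rho^2}$ by Fernique's theorem.

\begin{proof}
We follow the proof of \cite[Theorem~5.8]{DFW}, keeping the factor $\tau^H$ in \eqref{eq:schauder}. Let $\Pi_J$ and $\Pi^x_{J_0}$ be the smooth parabolic and spatial Fourier cutoffs at scales $2^J$ and $2^{J_0}$. They are uniformly bounded and have ranks $O(2^{J(d+2)})$ and $O(2^{J_0d})$. Both the original and the truncated data satisfy
\[
\sqrt\tau\,\|u^{\rm lin}\|_{Y_\tau}\le C\big(\sqrt\tau M_0+\tau^{1/2+H}\rho\big)\le c_0
\]
if $c$ is small. Apply Lemma~\ref{lem:local}, and use \eqref{eq:schauder} with $H-\delta/2$ in place of $H$. The two solutions differ by at most
\[
C\big(\|(1-\Pi_J)\eta\|_{\cC^{\beta_0-\delta}}+\|(1-\Pi^x_{J_0})u_0\|_\infty\big)
\le C\big(2^{-J\delta}\rho+2^{-J_0\bar s}\big).
\]
The smallest $J,J_0$ that make each term at most $\varepsilon/4$ give the stated counts. The truncated solution is a Lipschitz function on the compact closure of the set of measurement vectors. A finite partition of unity approximates this function by a sum of products of continuous weights and fixed elements of $Y_\tau$. Uniform ReLU approximation of these finitely many factors, as in \cite{DFW}, completes the proof.
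\end{proof}

\subsection{The lower bound}

\begin{theorem}\label{thm:lower}
Let $d\ge2$, $0\le\theta<\theta_*$, and $0<\kappa<(1-\theta/\theta_*)/H$. There is an admissible forcing such that the solution $u$ with $u_0=0$ exists on $[0,T]$ almost surely, and the following holds for all large $\rho$. With $\tau=T\rho^{-\theta}$, every method with $N\le\exp(\rho^\kappa)$ measurements satisfies
\[
\PP\big(\|u-\widehat u\|_{Y_\tau}>1\big)\ge e^{-\rho^2/\log\rho}.
\]
If $\theta=0$, the forcing does not depend on $\kappa$, and it has the form $\partial_tW$ with $W\in C^H([0,T];C^k)$ almost surely for every $k$.
\end{theorem}

Since $e^{-\rho^2/\log\rho}$ eventually exceeds $Ce^{-c\rho^2}$, the exponent $\theta_*$ in Theorem~\ref{thm:local} cannot be decreased.

\begin{proof}
\textbf{Step 1: the forcing.}
We construct a planar forcing. If $d\ge3$, we regard it as independent of the remaining variables, with vanishing remaining components. By uniqueness, the solution is then planar as well.

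Fix $\kappa'$ with $\kappa<\kappa'<(1-\theta/\theta_*)/H$, and set
\[
U_j:=e^{j^2},\qquad
\lambda_j:=2\cdot3^{\,j+\lceil\frac{\theta}{2\kappa'}\log_3U_j\rceil},\qquad
R_j:=e^{j^{3/2}}\lambda_j^{1+2H}U_j^H.
\]
Let $\gamma_j\in\R$ and $\xi^j\in\R^{M_{U_j}}$ be independent standard Gaussian variables. With the Navier--Stokes scaling $\mathcal T_\lambda f:=\lambda^3f(\lambda^2t,\lambda x,\lambda y)$, define
\begin{equation}\label{eq:noise}
\eta:=\sum_{j\ge j_0}\mathcal T_{\lambda_j}\Big(\frac{\gamma_j}{R_j}f_{U_j}+f_{U_j}^{\xi^j}\Big),
\end{equation}
where $j_0$ is large. Each term is $2\pi$-periodic because $\lambda_j$ is even. The $j$th term is supported in the time interval $[2\lambda_j^{-2},7\lambda_j^{-2}]$. These intervals are disjoint, since $\lambda_{j+1}/\lambda_j$ is a positive power of $3$.

We have $[\mathcal T_\lambda f]_{H,k}\le\lambda^{k+1+2H}[f]_{H,k}$. By Lemma~\ref{lem:cost} and \eqref{eq:seedsize}, the two parts of the $j$th term have expected $[\cdot]_{H,k}$ at most
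\[
C_k\lambda_j^kj^4e^{-j^{3/2}}\qquad\text{and}\qquad C_k\lambda_j^{k+3}e^{-4c_1U_j}.
\]
These bounds are summable for $k=0$, and for every $k$ if $\theta=0$. By Lemma~\ref{lem:osc}, the series converges absolutely in $X_0$ almost surely, and $\eta$ is admissible with the stated regularity. Lemma~\ref{lem:local} gives a solution for a short random time. It extends to $[0,T]$ because it is planar and $\eta$ is smooth for $t>0$.

\medskip\noindent\textbf{Step 2: the resonant event.}
Write $\epsilon_j:=\epsilon_{U_j}=e^{-j^8}$. Let $\mathcal G_j$ be the event that
\[
|\gamma_j/R_j-1|\le\epsilon_j,\qquad\text{and}\qquad
|\gamma_l|\le\epsilon_j^2U_l^{H/4},\quad |\xi^l|_\infty\le U_l\quad\text{for all }l>j.
\]
Let $j$ be large. The first condition has probability at least $c\epsilon_je^{-R_j^2/2}$. Each condition on $\gamma_l$ with $l\le j^5$ has probability at least $\epsilon_j^2/4$. The remaining conditions hold together with probability at least $1/2$, because $\epsilon_j^2U_l^{H/4}\ge U_l^{H/8}$ for $l>j^5$ and $\PP(|\xi^l|_\infty>U_l)\le2M_{U_l}e^{-U_l^2/2}$. Therefore
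\begin{equation}\label{eq:prob}
\PP(\mathcal G_j)\ge\exp(-R_j^2/2-Cj^{13})\ge2e^{-R_j^2}.
\end{equation}

Before time $\lambda_j^{-2}$, only the terms with $l>j$ act. Lemmas~\ref{lem:osc} and~\ref{lem:cost} and estimate \eqref{eq:schauder}, all with $H/2$ in place of $H$, give
\[
\|K\mathcal T_{\lambda_l}f_{U_l}\|_{Y_T}\le CR_lU_l^{-H/2}.
\]
Let $u^{\rm s}$ be the solution obtained by setting all $\xi^l$ to zero. On $\mathcal G_j$, Lemma~\ref{lem:local} and \eqref{eq:seedsize} give
\[
\|u^{\rm s}(\lambda_j^{-2})\|_\infty\le C\epsilon_j^2,\qquad
\|(u-u^{\rm s})(\lambda_j^{-2})\|_\infty\le e^{-c_1U_{j+1}}=o(U_j^{-U_j}).
\]
Now let $v:=\lambda_j^{-1}u(\lambda_j^{-2}t,\lambda_j^{-1}x,\lambda_j^{-1}y)$. For $t\le7$ this field is $4\pi$-periodic, and on $[1,7]$ its force is $(\gamma_j/R_j)f_{U_j}+f_{U_j}^{\xi^j}$. The same rescaling of $u^{\rm s}$ is symmetric, because $\lambda_l/\lambda_j$ is odd for $l>j$. Thus Proposition~\ref{prop:amp} applies to $v$ on $\mathcal G_j$.

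\medskip\noindent\textbf{Step 3: failure of the method.}
Given a large $\rho$, choose $j$ with $U_{j-1}<\rho^{\kappa'}\le U_j$. Then $U_j=\rho^{\kappa'+o(1)}$, and
\[
7\lambda_j^{-2}\le\tau,\qquad N\le M_{U_j}/4,\qquad
R_j^2=\rho^{2(\theta/\theta_*+H\kappa')+o(1)}\le\rho^2/\log\rho.
\]
Condition on all the Gaussian variables except $\xi:=\xi^j$, and assume that $\mathcal G_j$ holds. This fixes $t_*$, $w_*$, and $v^0$, and the measurements become affine functions of $\xi$. Let $\widehat v$ be the rescaling of $\widehat u$, restricted to $[0,4\pi]^2$ and to its first two components. The quantity
\[
\widehat Q:=\|w_*\|^{-2}\big\langle\widehat v(t_*)-v^0(t_*),w_*\big\rangle
\]
is a function of the measurements. If $\|u-\widehat u\|_{Y_\tau}\le1$, $|\xi|_\infty\le U_j$, and $|Q(\xi)|\le3$, then Proposition~\ref{prop:amp} gives $|\widehat Q-Q(\xi)|\le CU_j^{-1/8}$. The variable $Q(\xi)$ has mean zero and variance two. By Lemma~\ref{lem:blind} and Chebyshev's inequality, the conditional probability of $\|u-\widehat u\|_{Y_\tau}\le1$ is at most
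\[
CU_j^{-1/8}+2M_{U_j}e^{-U_j^2/2}+\tfrac29\le\tfrac12.
\]
Together with \eqref{eq:prob}, this proves the theorem.
\end{proof}

\subsection{Global approximation in two dimensions}

For an admissible forcing, let $W(t):=K\eta(t)-\int_0^t\Delta K\eta$ be its time primitive. By \eqref{eq:schauder}, the spatial Fourier coefficients of $W(t)$ are continuous linear functionals of $\eta\in X_0$. Put
\[
\|W\|_*:=\sup_{t\ne t'}\frac{\|W(t)-W(t')\|_{C^3}}{|t-t'|^H},\qquad
e_q(N):=\inf_{\widehat u}\big(\E\|u-\widehat u\|_{Y_T}^q\big)^{1/q},
\]
where the infimum runs over all methods with $N$ measurements.

\begin{theorem}\label{thm:global}
Let $d=2$, $u_0=0$, and $1\le q<\infty$. Let $\eta$ be admissible with $\|W\|_*<\infty$ almost surely. Then the solution is global, and $\|u\|_{Y_T}$ has all moments. Moreover, the following hold as $N\to\infty$.
\begin{enumerate}
\item If $H>1/2$, then $e_q(N)\le CN^{-H/9}$.
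\item If $H\le1/2$, then $e_q(N)\le\exp(-(\log N)^{2H-o(1)})$.
\item If $H\le1/2$, there is such a forcing, smooth in space, for which
\[
e_q(N)=\exp\big(-(\log N)^{2H+o(1)}\big)\qquad\text{for every }q.
\]
\end{enumerate}
The upper bounds are attained with nonadaptive measurements.
\end{theorem}

\begin{proof}
\textbf{Step 1: a vorticity bound.}
Let $\rho:=1+\|W\|_*$ and $A:=\rho^{1/H}$. Let $\overline W$ be the piecewise linear interpolant of $W$ on $\lceil A\rceil$ equal time intervals, and let $Z:=W-\overline W$. Then $|Z|_3\le C$ and $|\partial_t\overline W|_3\le CA$. The function $\varpi:=\curl(u-Z)$ solves
\[
\partial_t\varpi+u\cdot\nabla\varpi-\Delta\varpi=\curl(\partial_t\overline W+\Delta Z)-u\cdot\nabla\curl Z.
\]
Since $\|u\|_\infty\le C(1+\|\varpi\|_\infty)$, the maximum principle and Gronwall's inequality give $\|\curl u\|_\infty\le CA$. By the Calder\'on--Zygmund inequality,
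\begin{equation}\label{eq:apriori}
\|u(t)\|_\infty+\|\nabla u(t)\|_{L^p}\le C_pA,\qquad 1<p<\infty.
\end{equation}

\medskip\noindent\textbf{Step 2: stability.}
Let $\widetilde u$ be driven by $\partial_t\widetilde W$, where $\widetilde W(0)=0$ and $\|\widetilde W\|_*\le C\rho$. Put $D:=W-\widetilde W$ and $w:=u-\widetilde u-D$. Then
\[
\partial_tw-\Delta w+P(\widetilde u\cdot\nabla w+w\cdot\nabla u)=\Delta D-P(\widetilde u\cdot\nabla D+D\cdot\nabla u).
\]
The right-hand side has $L^2$ norm at most $CA|D|_2$. For conjugate exponents $p,p'$, the Gagliardo--Nirenberg inequality gives
\[
|\langle w\cdot\nabla u,w\rangle|\le C_pA\|w\|^{2/p'}\|\nabla w\|^{2/p}\le\|\nabla w\|^2+C_pA^{p'}\|w\|^2.
\]
Hence $\|u-\widetilde u\|\le\exp(C_pA^{p'})|D|_2$. We use $\|f\|_\infty\le C\|f\|^{1/3}\|\nabla f\|_{L^4}^{2/3}$ and take $p$ large. For every $\kappa>1/H$, this gives
\begin{equation}\label{eq:holder}
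\|u-\widetilde u\|_{Y_T}\le C\min\big\{\rho^{1/H},\ e^{C\rho^\kappa}|D|_2^{1/3}\big\}.
\end{equation}
We first carry out these computations for smooth $W$ and $\widetilde W$. By \eqref{eq:holder}, the solutions driven by mollifications of a general $W$ converge in $Y_T$. The limit is a global solution, and both estimates persist. Fernique's theorem gives $\E e^{c\rho^2}<\infty$, so $\|u\|_{Y_T}$ has all moments.

\medskip\noindent\textbf{Step 3: the rates.}
Interpolate $W$ linearly on $n$ equal time intervals, and apply a smooth spatial Fourier cutoff at frequency $n$. The resulting $\widetilde W$ is determined by $O(n^3)$ measurements. It satisfies $\|\widetilde W\|_*\le C\rho$ and $|D|_2\le C\rho n^{-H}$. Take $n\asymp N^{1/3}$ and $\widehat u:=\widetilde u$. By \eqref{eq:holder},
\[
\|u-\widehat u\|_{Y_T}\le C\min\{\rho^{1/H},\ e^{C\rho^\kappa}N^{-H/9}\}.
\]
If $H>1/2$, we can take $\kappa<2$, and (1) follows from $\E e^{c\rho^2}<\infty$. If $H\le1/2$, use the second bound when $\rho\le c(\log N)^{1/\kappa}$ and the first bound otherwise. This gives $e_q(N)\le C\exp(-c(\log N)^{2/\kappa})$. Letting $\kappa\downarrow1/H$ proves (2).

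For (3), take the forcing of Theorem~\ref{thm:lower} with $\theta=0$. For $\kappa<1/H$, apply that theorem with its parameter $\rho$ equal to $(\log N)^{1/\kappa}$. We obtain $e_q(N)\ge e_1(N)\ge\exp(-(\log N)^{2/\kappa})$ for all large $N$. Let $\kappa\uparrow1/H$ and combine with (2).
\end{proof}

\begin{remark}
For $H<1/2$, the lower bound in (3) also holds for methods that use $N$ measurements on average. Stopping such a method after $N^2$ measurements changes its output with probability at most $1/N$, which is negligible compared with the failure probability in Theorem~\ref{thm:lower}.
\end{remark}

\begin{remark}
The lower bounds concern the worst case over the Gaussian forcings allowed in \cite{DFW}. The forcing \eqref{eq:noise} is not stationary in time, and we make no claim about white or fractional noise. At $H=1/2$, Theorem~\ref{thm:global} leaves open whether an algebraic rate always holds. The exponent $H/9$ in (1) has not been optimized.
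\end{remark}

\end{document}
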